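# Combine-Adapt-Combine Diffusion LMS Follows the Centralized Solution at the Diameter Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The general diffusion LMS recursion has a combination step on each side of the adaptation step, but the standard strategies use only one of them. We determine what can be achieved with both. We assume a fixed, connected, undirected network and independent stationary data with bounded moments and condition number. Performance is measured by the largest root-mean-square distance, over all nodes and times, to centralized LMS with step-size $\mu$. For every network of diameter $D$, we give explicit constant non-negative weights, with node-dependent step-sizes and one-hop measurement sharing, for which this distance is $O(\mu D)$ when $\mu D$ is small. The bound does not involve the number of nodes, the degrees, or a spectral gap. Its order in $D$ is optimal among all algorithms with as many exchanges per iteration. Under the linear model, every node also obtains the centralized steady-state mean-square deviation within a factor $1+O(\sqrt{\mu D})$. When all nodes must have the same step-size and cost weight, we show non-constructively that the best leading coefficient as $\mu\to0$ is of the order of the inverse edge expansion, up to factors polynomial in the maximum degree and the logarithm of the network size. On lines and grids, reversible weights are quadratically worse in both settings.**

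***Index Terms*—Adaptive networks, combination weights, diffusion LMS, distributed estimation, non-reversible Markov chains.**

## I. Introduction

We ask how closely a diffusion network can imitate a fusion center. A set of $N$ nodes observes streaming data about a common parameter vector. A fusion center would run LMS on all the data. In a diffusion network, each node keeps one estimate, adapts it with local data, and replaces it by convex combinations of the estimates of its neighbors [1], [2].

Cattivelli and Sayed [1] wrote the Adapt-then-Combine (ATC) and Combine-then-Adapt (CTA) strategies as special cases of one recursion with two combination matrices, $P_1$ and $P_2$, and a measurement-sharing matrix $S$. They posed the problem of optimizing these matrices. They noted that it is not convex, and that the symmetry constraint which makes it convex costs performance. In every strategy they derived from this recursion, either $P_1$ or $P_2$ is the identity.

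Later work showed that diffusion matches centralized performance once the step-size is below a threshold that depends on the network [3], [4]. Quantitative versions involve $N$ and the inverse spectral gap of the combination matrix [5], [6]. Better dependence has been obtained by changing the algorithm, for example through correction variables [7], accelerated multi-round gossip [8], or relay buffers on a spanning tree [9], [10]. The tree-based methods already scale with the diameter. We show that the recursion of [1] needs no such change, provided both of its combination steps are used.

Our results hold for a fixed connected undirected network and for independent stationary data, normalized as in Assumption 1, with condition number $\kappa$.

1. With node-dependent step-sizes and one-hop measurement sharing, an explicit design keeps every node within $176\kappa D\mu$ of centralized LMS in root-mean-square at all times, for $\mu\le1/(88\kappa D)$ (Theorem 1). No algorithm with three exchanges per iteration improves the order in $D$, whatever its memory and message size (Theorem 3).
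2. Under the linear model, the same design gives every node the centralized steady-state mean-square deviation (MSD) within a factor $1+O(\kappa\sqrt{\mu D})$ when $\kappa^2\mu D$ is small, however large $N$ is (Theorem 2). For this result, some nodes report their intermediate estimate.
3. This design has a root. If all nodes must have the same step-size and cost weight, the optimal coefficient of $\mu$ as $\mu\to0$ is of order $1/h$, where $h$ is the edge expansion (Theorem 4). This result loses factors polynomial in the maximum degree and $\log N$, and it is an existence statement.
4. For reversible designs, the coefficient is at least of order $D^2$ on lines and square grids with uniform cost weights (Theorem 3 and Section VI). These designs include ATC and CTA with symmetric weights and, on trees, with any weights.

The mechanism is related to lifting, which accelerates a Markov chain by adding states [11], [12]. On general graphs, the constructions in [13] reach the diameter with $O(ND)$ states, or the conductance bound with a size that grows with the inverse conductance. Without added states, [14] obtains times of order $D^2$ with reversible chains whose equilibrium is perturbed, and of order $D$ with time-varying chains. In our setting, the two combination steps supply exactly two states per node. On a line, alternating between two sets of links is known to produce directed motion [15]. The task here is to make two states suffice on every graph.

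Section II formulates the design problem. Section III presents the new strategy, which is analyzed in Section IV. Section V contains the lower bounds and the result for equal step-sizes, and Section VI gives examples.

## II. Problem Formulation

### A. Global Solution

The network is a connected undirected graph with $N\ge2$ nodes and diameter $D$. The neighborhood $\mathcal N_k$ of node $k$ includes $k$, and $\Delta=\max_k|\mathcal N_k|$. At time $i\ge0$, node $k$ observes a real scalar $d_k(i)$ and a real $1\times M$ regressor $u_{k,i}$.

Given positive cost weights $q_k$ that add up to one, let $w^o$ minimize $\sum_kq_k\mathrm E(d_k(i)-u_{k,i}w)^2$. Centralized LMS is

$$c_i=c_{i-1}+\mu\sum_kq_ku_{k,i}^T(d_k(i)-u_{k,i}c_{i-1}),\qquad c_{-1}=0.\tag{1}$$

The choice $q_k=1/N$ gives the global solution of [1], and other choices discount noisy nodes [3]. Write $\|x\|_{\rm E}=(\mathrm E\|x\|^2)^{1/2}$ and

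$$\hat R_{k,i}=u_{k,i}^Tu_{k,i},\quad R_k=\mathrm E\hat R_{k,i},\quad R=\sum_kq_kR_k,\quad s_{k,i}=u_{k,i}^T(d_k(i)-u_{k,i}w^o).$$

*Assumption 1:* The pairs $\{d_k(i),u_{k,i}\}$ are independent over $k$ and $i$, with distributions that depend only on $k$. For a given $\kappa\ge2$,

$$\mathrm E\hat R_{k,i}^2\le I,\qquad R\ge I/\kappa,\qquad\|w^o\|\le1,\qquad\|s_{k,i}\|_{\rm E}\le1.$$

The three upper bounds only fix the scale of the data. The $R_k$ may be singular, and the local costs may have different minimizers. Note that $R_k\le I$, that $\sum_kq_k\mathrm Es_{k,i}=0$, and that $B=I-\mu R$ has norm at most $1-\mu/\kappa$ for $\mu\le1$.

### B. General Diffusion Filter

The recursion of [1, Eq. (28)], with step-sizes $\mu_k=a_k\mu$ and $w_{k,-1}=0$, is

$$\begin{cases}\phi_{k,i-1}=\sum_l[P_1]_{l,k}\,w_{l,i-1}\\ \psi_{k,i}=\phi_{k,i-1}+a_k\mu\sum_l[S]_{l,k}\,u_{l,i}^T(d_l(i)-u_{l,i}\phi_{k,i-1})\\ w_{k,i}=\sum_l[P_2]_{l,k}\,\psi_{l,i}.\end{cases}\tag{2}$$

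A *design* consists of numbers $a_k\ge0$ and non-negative matrices $P_1,S,P_2$ whose columns add up to one and whose $(l,k)$ entries vanish for $l\notin\mathcal N_k$. It may depend on the graph and on $q$, but not on $\mu$ or the data. ATC has $P_1=I$, and CTA has $P_2=I$. A design is *flat* if $a_k=1$ and $q_k=1/N$ for all $k$.

### C. Design Criterion

We compare designs through

$$\mathrm{Dev}(\mu)=\sup_{\text{data}}\ \sup_{i\ge0}\ \max_k\|w_{k,i}-c_i\|_{\rm E},\qquad\Lambda=\limsup_{\mu\to0}\frac{\mathrm{Dev}(\mu)}{\mu},\tag{3}$$

where the data, of any dimension $M$, satisfy Assumption 1. This is a worst-case counterpart of the problem in [1], which minimizes the steady-state network MSD for one data profile. By the triangle inequality, $\mathrm{Dev}(\mu)$ bounds the gap between the root-MSD learning curve of any node and that of (1). A design therefore cannot gain accuracy by converging more slowly.

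## III. Combine-Adapt-Combine Diffusion

### A. The Algorithm

Take a breadth-first spanning tree with any root $r$. Let $\rho_k\le D$ be the depth of node $k$ and $\mathcal T_k$ its subtree. Call $k$ even or odd according to $\rho_k$.

Only even nodes adapt. The data of node $l$ are processed by the node $\hat l$, which is $l$ if $l$ is even and the parent of $l$ otherwise. Define

$$\hat q_k=\sum_{l:\hat l=k}q_l,\qquad F_k=\sum_{j\in\mathcal T_k}\hat q_j.$$

For values $\{y_j\}$ held by the nodes, let

$$\mathcal C_k(y)=\sum_{j\text{ child of }k}\frac{F_j}{F_k-\hat q_k}\,y_j\quad\text{if }F_k>\hat q_k,\qquad\mathcal C_k(y)=y_k\quad\text{otherwise}.$$

Send a unit flow down the tree in the same proportions. Thus $f_r=1$, and $f_j=f_kF_j/(F_k-\hat q_k)$ for each child $j$ of $k$ with $F_j>0$. The flow ends in the set $\mathcal L$ of even nodes with $F_k=\hat q_k$. Finally, let

$$\beta=\frac1{2D},\qquad m_0=1+\beta\sum_{e\in\mathcal L}f_e\rho_e\le\frac32.$$

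**Combine-Adapt-Combine (CAC) Diffusion LMS**

Set $a_r=m_0\hat q_r$, set $a_k=m_0\hat q_k/(\beta f_k)$ at the other even nodes, and set $a_k=0$ at odd nodes. Set $[S]_{l,\hat l}=q_l/\hat q_{\hat l}$, and $[S]_{k,k}=1$ for odd $k$. The other entries of $S$ are zero. Run (2) with the following combinations.

| Node | $\phi_{k,i-1}$ | $w_{k,i}$ |
|---|---|---|
| root | $(1-\beta)w_{r,i-1}+\beta\,\mathcal C_r(w_{i-1})$ | $\psi_{r,i}$ |
| other even $k$ | $\mathcal C_k(w_{i-1})$ | $\psi_{\mathrm{parent}(k),i}$ |
| odd $k$ | $w_{\mathrm{parent}(k),i-1}$ | $\mathcal C_k(\psi_i)$ |

Given the tree, the weights take $O(N)$ operations to compute.

Each node alternates between copying its parent and averaging its children. One stream of estimates therefore travels away from the root while another travels toward it, and the two pass each other without mixing. The inward stream is a branching form of incremental LMS [16].

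The flow is chosen so that $F_j/f_j=F_k/f_k-\hat q_k/f_k$ for each child $j$ of $k$ with $F_j>0$. Since $F_r/f_r=1$, telescoping gives

$$\frac{F_k}{f_k}\le1\quad\text{for even }k,\qquad\sum_{k\text{ even}:\ m\in\mathcal T_k}\frac{\hat q_k}{f_k}\le1\quad\text{for all }m.\tag{4}$$

### B. Structure

Consider any design in which the data of each node $l$ are used by a single node $\hat l$. Define

$$g_{l,i}=u_{l,i}^T(d_l(i)-u_{l,i}\phi_{\hat l,i-1}),\qquad z_i=\mu\sum_{j\le i}\sum_lq_lg_{l,j},$$

with all sequences equal to zero at negative times. An *iterate* $y$ is any of the sequences $\phi_k,\psi_k,w_k$. By linearity of the combination steps,

$$y_i=z_i+\mu\sum_l\sum_{t\ge0}K_l^y(t)\,g_{l,i-t},\tag{5}$$

where the scalars $K_l^y(t)$ depend only on the design.

For CAC, let $x_i=w_{r,i}$. Induction on the depth shows that

$$w_{k,i}=x_{i-\rho_k/2}\quad(k\text{ even}),\qquad\psi_{k,i}=x_{i-(\rho_k+1)/2}\quad(k\text{ odd}).\tag{6}$$

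*Lemma 1:* For CAC, every iterate $y$, and all nodes $m$,

$$|K_m^x(t)|\le3q_m,\qquad\sum_t|K^x_m(t)|\le8Dq_m,\tag{7}$$

$$\sum_{l,t}|K_l^y(t)|\le11D,\qquad\sum_lq_l\sum_t|K_m^{\phi_{\hat l}}(t)|\le11Dq_m.\tag{8}$$

*Proof:* For even $k\ne r$ outside $\mathcal L$, we have $\phi_{k,i}=\sum_j(f_j/f_k)\psi_{j,i}$, where $j$ runs over the grandchildren of $k$. For $k\in\mathcal L$, we have $\phi_{k,i}=x_{i-\rho_k/2}$. Induction upward from $\mathcal L$ gives, for even $k\neq r$,

$$\psi_{k,i}=\sum_{e\in\mathcal L\cap\mathcal T_k}\frac{f_e}{f_k}\,x_{i-1-\rho_e+\rho_k/2}+\frac{\mu m_0}{\beta f_k}\sum_{l\in\mathcal T_k}q_l\,g_{l,\,i-(\rho_{\hat l}-\rho_k)/2}.\tag{9}$$

At the root we obtain

$$x_i=(1-\beta)x_{i-1}+\beta\sum_{e\in\mathcal L}f_e\,x_{i-1-\rho_e}+\mu m_0\sum_lq_l\,g_{l,\,i-\rho_{\hat l}/2}.$$

Summing over time gives

$$x_i+\beta\sum_{e\in\mathcal L}f_e\sum_{t=1}^{\rho_e}x_{i-t}=\mu m_0\sum_lq_l\sum_{j\le i-\rho_{\hat l}/2}g_{l,j}.$$

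The left side is $(1+\mathcal H)x$, where the filter $\mathcal H$ has non-negative taps at lags $1,\dots,D$, with sum $m_0-1\le1/2$. The taps $\gamma_n$ of $m_0(1+\mathcal H)^{-1}=m_0\sum_j(-\mathcal H)^j$ therefore satisfy

$$\sum_n\gamma_n=1,\qquad\sum_n|\gamma_n|\le3,\qquad\sum_nn|\gamma_n|\le\tfrac32\sum_jjD2^{-j}=3D.$$

It follows that the delayed sequence $x_{i-j}$ has the form (5) with coefficients

$$-q_l\sum_n\gamma_n\,\mathbf 1\{t<n+j+\rho_{\hat l}/2\}.$$

This proves (7) for $x$, and also for $x$ delayed by any $j\le D$.

The first sum in (9) is a convex combination of such delayed copies. The second sum contributes at most $3DF_k/f_k\le3D$ to $\sum_{l,t}|K_l^{\psi_k}(t)|$. The remaining $\psi_k$ are delayed copies of $x$, and all $w_{k,i}$ and $\phi_{k,i}$ are convex combinations of the $\psi_{j,i}$. This proves the first bound in (8).

Similarly, for every even $k$,

$$\sum_t|K_m^{\phi_k}(t)|\le8Dq_m+\frac{3Dq_m}{f_k}\mathbf 1\{m\in\mathcal T_k\}.$$

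Multiply by $\hat q_k$, sum over $k$, and use (4) to obtain the second bound. □

## IV. Performance Analysis

### A. A General Bound

We compare $z_i$ with $c_i$, in the spirit of the centroid analysis of [4]. Part (b) of the next lemma will be needed in Section V.

*Lemma 2:* Let Assumption 1 hold, and suppose that $\sum_{l,t}|K_l^y(t)|\le\tau$ for every iterate $y$, where $1\le\tau<\infty$.

(a) If $\kappa\mu\tau\le1/8$, then $\|y_i-c_i\|_{\rm E}\le16\kappa\mu\tau$ for all $y$ and $i$.

(b) Suppose also that, for all $y$ and $n$,

$$\sum_l\Big|\sum_{t\le n}K_l^y(t)\Big|\le\tau_*,\qquad\sum_{l,t}K_l^y(t)^2\le\tau_*^2.\tag{10}$$

Then $\Lambda\le16\kappa\tau_*$.

*Proof:* Let $\tilde c_i=w^o-c_i$. Separating the conditional mean from the fluctuation in (1) gives

$$\|\tilde c_i\|_{\rm E}^2\le(1-\mu/\kappa)^2\|\tilde c_{i-1}\|_{\rm E}^2+\mu^2(1+\|\tilde c_{i-1}\|_{\rm E})^2.$$

Since $\kappa\mu\le1/8$, induction gives $\|\tilde c_i\|_{\rm E}\le1$.

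Suppose that $\|y_j-z_j\|_{\rm E}\le\delta$ for all iterates and all $j\le i$. The difference $e_j=z_j-c_j$ satisfies

$$e_j=e_{j-1}-\mu\sum_lq_l\hat R_{l,j}(\phi_{\hat l,j-1}-c_{j-1}).$$

Hence, for $j\le i$,

$$\|e_j\|_{\rm E}^2\le\big[(1-\mu/\kappa)\|e_{j-1}\|_{\rm E}+\mu\delta\big]^2+\mu^2(\|e_{j-1}\|_{\rm E}+\delta)^2.$$

Because $(1-2\mu/(3\kappa))^2+(4\mu/3)^2\le1$, induction gives $\|e_j\|_{\rm E}\le3\kappa\delta$. Therefore

$$\|y_j-c_j\|_{\rm E}\le4\kappa\delta,\qquad j\le i.\tag{11}$$

For (a), take $\delta=4\mu\tau$. Then $\|g_{l,j}\|_{\rm E}\le2+4\kappa\delta\le4$ for $j\le i+1$, so (5) extends the hypothesis to time $i+1$. The hypothesis holds at time $-1$, and hence at all times.

For (b), let $g^0_{l,i}=s_{l,i}+\hat R_{l,i}B^iw^o$. The fluctuations in (1) are uncorrelated over time, so $\|\tilde c_{i-1}-B^iw^o\|_{\rm E}\le2\sqrt{\kappa\mu}$. By (a), replacing $g$ by $g^0$ in the sum in (5) causes an error $o(\mu)$, uniformly over the data and over time.

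The centered parts of the $g^0_{l,i}$ are independent and have norm $\|\cdot\|_{\rm E}$ at most 2. They contribute at most $2\mu\tau_*$. The means satisfy

$$\|\mathrm Eg^0_{l,i}\|\le2,\qquad\|\mathrm Eg^0_{l,i-t}-\mathrm Eg^0_{l,i}\|\le\min(\mu t,1)\quad(0\le t\le i).$$

By (10) and dominated convergence, they contribute at most $2\mu\tau_*+o(\mu)$. Now apply (11) with $\delta=4\mu\tau_*+o(\mu)$. □

### B. Transient Performance

*Theorem 1:* Let Assumption 1 hold. On every connected undirected network and for all cost weights, CAC diffusion LMS with $\mu\le1/(88\kappa D)$ satisfies

$$\boxed{\ \sup_{i\ge0}\max_k\|w_{k,i}-c_i\|_{\rm E}\le176\,\kappa D\mu.\ }$$

*Proof:* Apply Lemma 2(a) with $\tau=11D$, which is valid by (8). □

The quadratic form of the cost is not essential. The proof of Lemma 2(a) uses only the bounds at $w^o$, the mean-square Lipschitz constant 1 of each stochastic gradient, and the contraction factor $1-\mu/\kappa$ of a global gradient step. Theorem 1 therefore holds for any stochastic gradient problem with independent samples and these properties.

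### C. Steady-State Performance

The centralized MSD can be of order $\mu/N$, so Theorem 1 alone would show a match only for step-sizes that shrink with $N$. We now remove this restriction under the linear model

$$d_k(i)=u_{k,i}w^o+v_k(i),\tag{12}$$

where $v_k(i)$ has zero mean and is independent of $u_{k,i}$.

Let even nodes report $w_{k,i}$ and odd nodes report $\psi_{k,i}$. Let $\mathrm{MSD}_k$ be the upper limit, as $i\to\infty$, of the mean-square error of the report of node $k$. Define $\mathrm{MSD}^{\rm cent}$ in the same way from $c_i$.

*Theorem 2:* There are absolute constants $C_0,\epsilon_0>0$ with the following property. If Assumption 1 and (12) hold and $\epsilon=\kappa\sqrt{\mu D}\le\epsilon_0$, then CAC satisfies, at every node,

$$\boxed{\ |\mathrm{MSD}_k-\mathrm{MSD}^{\rm cent}|\le C_0\,\epsilon\;\mathrm{MSD}^{\rm cent}.\ }$$

*Proof:* By (6), it suffices to treat $x_i$. Let $\vartheta=11D\mu$, and choose $\epsilon_0$ small enough that $\kappa\vartheta\le1/8$. Write

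$$g_{l,i}=n_{l,i}+R_l(w^o-\phi_{\hat l,i-1}),\qquad n_{l,i}=s_{l,i}+n'_{l,i},$$

where $n'_{l,i}=(\hat R_{l,i}-R_l)(w^o-\phi_{\hat l,i-1})$. All the vectors $s_{l,i}$ and $n'_{l,i}$ have zero mean and are mutually uncorrelated. By Lemma 2, their variances are bounded. We regard the $q_ln_{l,i}$ as inputs to a linear time-invariant system.

*Impulse responses.* Set $w^o=0$, apply the matrix input $q_mn_{m,0}=I_M$, and set all other inputs to zero. We use spectral norms, and $\ell^1$ and $\ell^2$ norms over time. With $\delta_{l,t}=\phi_{\hat l,t}-z_t$,

$$z_t=\mu B^t-\mu\sum_{j<t}B^{t-1-j}\sum_lq_lR_l\delta_{l,j}.\tag{13}$$

The sequence $\mu B^t$ has $\ell^1$ norm at most $\kappa$ and $\ell^2$ norm at most $\sqrt{\kappa\mu}$.

Over any finite horizon, let $\Sigma=\sum_{l,t}q_l\|g_{l,t}\|$. The second bound in (8) gives $\sum_{l,t}q_l\|\delta_{l,t}\|\le\vartheta\Sigma$. Hence

$$\Sigma\le1+\kappa(1+\vartheta\Sigma)+\vartheta\Sigma,$$

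and so $\Sigma\le3\kappa$. By (7), the sequence $K_l^x$ has $\ell^2$ norm at most $\sqrt{24D}\,q_l$. Young's inequality applied to (5) and (13) now gives

$$\Big(\sum_t\|x_t-\mu B^t\|^2\Big)^{1/2}\le3\kappa\mu\sqrt{24D}+3\kappa\vartheta\sqrt{\kappa\mu}=O(\epsilon\sqrt\mu),\tag{14}$$

$$\Big(\sum_{l,t}q_l^2\|\phi_{\hat l,t}\|^2\Big)^{1/2}\le2\sqrt{\kappa\mu}+3\kappa\vartheta=O(\epsilon/\sqrt\kappa).\tag{15}$$

The same $\ell^1$ argument shows that the response to the initial error $w^o$ is summable, and so it tends to zero.

*Variances.* Write $\langle y\rangle=\limsup_i\|y_i\|_{\rm E}$, and let

$$\nu=\sum_lq_l^2\|s_{l,0}\|_{\rm E}^2,\qquad\nu'=\sum_lq_l^2\langle n'_l\rangle^2<\infty.$$

Since the inputs are uncorrelated, (15) gives

$$\nu'\le\sum_lq_l^2\langle\phi_{\hat l}-w^o\rangle^2\le O(\epsilon^2/\kappa)(\nu+\nu').$$

For small $\epsilon_0$, it follows that $\nu'=O(\epsilon^2\nu/\kappa)$.

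Let $\bar x_i=w^o+\mu\sum_{t\le i}B^t\sum_lq_ls_{l,i-t}$. By (14),

$$\langle x-\bar x\rangle\le O(\epsilon\sqrt\mu)\sqrt{\nu+\nu'}+\sqrt{\kappa\mu\nu'}=O(\epsilon\sqrt{\mu\nu}).$$

Centralized LMS is the case $K=0$ of the same system, so $\langle c-\bar x\rangle$ obeys the same bound.

Finally, (12) implies $\|\tilde c_i\|_{\rm E}^2\ge(1-\mu)^2\|\tilde c_{i-1}\|_{\rm E}^2+\mu^2\nu$, so that $\mathrm{MSD}^{\rm cent}\ge\mu\nu/2$. Thus $\langle x-c\rangle=O(\epsilon)\sqrt{\mathrm{MSD}^{\rm cent}}$, and the triangle inequality completes the proof. □

## V. Choice of Weighting Matrices

### A. Lower Bounds

We use three graph quantities.

- The *edge expansion* is $h=\min_{0<|X|\le N/2}|\partial X|/|X|$, where $\partial X$ is the set of edges leaving $X$.
- The number $\lambda_2$ is the second smallest eigenvalue of the graph Laplacian.
- The *spread* $\mathcal V$ is the largest variance under $q$ of a real function that changes by at most one along each edge [17].

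Call a design *reversible* if $W=P_2^TP_1^T$ satisfies $\pi_kW_{k,l}=\pi_lW_{l,k}$ for some probability vector $\pi$. This covers ATC and CTA with symmetric, uniform, or relative-degree weights, and also the use of one such matrix in both steps. On a tree it covers ATC and CTA with any weights, because a stationary flow is balanced across each edge.

*Theorem 3:*

(a) Consider any algorithm with at most three rounds of one-hop communication per iteration, and with arbitrary memory and messages. For $0<\mu\le1$,

$$\mathrm{Dev}(\mu)\ge1-(1-\mu/2)^{\lceil D/6\rceil-1},$$

even if the data are restricted to (12). In particular, $1+\Lambda\ge D/12$.

(b) Every flat design has $1+\Lambda\ge1/(4\Delta^3h)$.

(c) Every reversible design has $1+\Lambda\ge\mathcal V/16$. If it is also flat, then $1+\Lambda\ge1/(16\Delta^3\lambda_2)$.

*Proof:* (a) We use a standard propagation argument, as in [8]. Of two nodes at distance $D$, at least one, say $k$, has the property that the set $X$ of nodes at distance at least $D/2$ from it satisfies $q(X)\ge1/2$.

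Take $M=1$, $u_{l,i}=\mathbf 1_X(l)$, no noise, and $w^o=\pm1$. After $n=\lceil D/6\rceil-1$ iterations, node $k$ cannot distinguish the two signs. The centralized estimate at that time is $\pm[1-(1-\mu q(X))^n]$, which proves the bound.

For (b) and (c), we may assume $\Lambda<\infty$. Take $M=1$, $u_{l,i}=1$, and $d_l(i)=\zeta_l$. These data satisfy Assumption 1 if $\|\zeta\|_\infty\le1/2$, or if $\|\zeta\|_\infty\le1$ and $q^T\zeta=0$. Let $U=P_2^T\,\mathrm{diag}(a)\,S^T$. Dividing the estimates by $\mu$ and letting $\mu\to0$ at fixed $i$ gives

$$\Big\|\sum_{t=0}^iW^tU\zeta-(i+1)(q^T\zeta)\mathbb 1\Big\|_\infty\le\Lambda\quad\text{for all }i.\tag{16}$$

Consequently $\pi^TU=q^T$ for every stationary distribution $\pi$ of $W$. Both $\pi_kW_{k,l}$ and $\pi_kU_{k,l}$ are thus probability distributions on pairs of nodes at most two hops apart.

Since $W$ is stochastic, the kernel and range of $I-W$ are complementary. If $q^T\zeta=0$, then (16) forces $U\zeta$ into the range. The partial sums in (16) then have a Cesàro limit $y$, linear in $\zeta$, with

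$$(I-W)y=U\zeta,\qquad\|y\|_\infty\le\Lambda\|\zeta\|_\infty.\tag{17}$$

For a flat design, $U$ is stochastic, and so $\pi_k=\sum_l\pi_kU_{k,l}\le\Delta^2/N$.

(b) Let $X$ attain $h$, and put $p=|X|/N$ and $\zeta=\mathbf 1_X-p\mathbb 1$. Let $Y$ be the set of nodes within two hops of the opposite side of this cut. Then $|Y|\le2\Delta|\partial X|$, so $\pi(Y)\le2\Delta^3hp$. By (17) and stationarity,

$$p(1-p)-\pi(Y)\le\langle\mathbf 1_X,U\zeta\rangle_\pi=\sum_{k,l}\pi_kW_{k,l}[\mathbf 1_X(l)-\mathbf 1_X(k)]\,y_l\le\Lambda\,\pi(Y).$$

The claim follows since $p\le1/2$.

(c) The form $\mathcal E(f,f')=\langle f,(I-W)f'\rangle_\pi$ is symmetric and positive semi-definite. The matrix $U^*_{l,k}=\pi_kU_{k,l}/q_l$ is stochastic. On vectors with $q^T\zeta=0$, consider the map

$$\zeta\mapsto U^*y-(q^TU^*y)\mathbb 1.$$

Its bilinear form in $L^2(q)$ is $\mathcal E(y',y)$, so it is self-adjoint. Its $\ell^\infty$ norm is at most $2\Lambda$, and this also bounds its eigenvalues. Hence $\mathcal E(y,y)\le2\Lambda\|\zeta\|_q^2$.

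Let $\|\zeta\|_q=1$, and suppose that $(\zeta_k-\zeta_l)^2$ has mean at most $\eta$ under both pair distributions. Then

$$\frac{1-\eta}2\le\langle\zeta,U\zeta\rangle_\pi=\mathcal E(\zeta,y)\le\sqrt{\eta\Lambda},$$

which implies $1+\Lambda\ge1/(4\eta)$.

A centered and normalized function attaining the spread allows $\eta=4/\mathcal V$. In the flat case, take the Laplacian eigenvector for $\lambda_2$. For $l$ within two hops of $k$, the quantity $(\zeta_k-\zeta_l)^2$ is at most twice the sum of squared differences over the edges that meet $\mathcal N_k$. Each edge is counted for at most $2\Delta$ nodes $k$. Since $\pi_k\le\Delta^2/N$, we may take $\eta=4\Delta^3\lambda_2$. □

Theorems 1 and 3 determine the order of the optimal value on every network:

$$\boxed{\ D/12-1\ \le\ \inf_{\text{designs}}\Lambda\ \le\ 176\,\kappa D.\ }$$

### B. Equal Step-Sizes

CAC gives the nodes different roles, whereas one motivation for diffusion is to avoid hierarchy [1]. We now show that the second combination step also attains the lower bound for flat designs. Write $A\lesssim A'$ if $A\le(\Delta\log_22N)^{c}A'$ for an absolute constant $c$.

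*Lemma 3:* Every connected undirected network has combination matrices $P_1,P_2$ such that $P=P_1^TP_2^T$ is doubly stochastic, $P_{k,k}\ge1/(4\Delta^2)$ for all $k$, and

$$\|v\|\le\tau_P\|(I-P)v\|\quad\text{for all }v\perp\mathbb 1,\qquad\text{where }1\le\tau_P\lesssim1/h.\tag{18}$$

*Proof:* See the Appendix. □

Inequality (18) bounds the spectral gap of a non-reversible chain in the sense of [18]. It controls time averages of $P^t$, and does not assert that $P^t$ itself converges in time $\tau_P$. This is why Lemma 2(b) is needed.

*Theorem 4:* Under Assumption 1, every connected undirected network has a flat design with $S=I$ and $\Lambda\lesssim\kappa/h$. Consequently,

$$\boxed{\ 1/h\ \lesssim\ 1+\inf_{\text{flat designs}}\Lambda\ \lesssim\ \kappa/h.\ }$$

*Proof:* Use the matrices of Lemma 3. Then $K_l^{\psi_k}(t)=[P^t]_{k,l}-1/N$. The coefficients of the other iterates are convex combinations of these, so it suffices to check (10) for $\psi_k$.

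Write $P=\alpha I+(1-\alpha)P'$, where $\alpha=1/(4\Delta^2)$ and $P'$ is doubly stochastic. For $v\perp\mathbb 1$,

$$\|Pv\|^2\le\|v\|^2-\alpha\|(I-P)v\|^2\le(1-\alpha/\tau_P^2)\|v\|^2.$$

The coefficients are therefore absolutely summable, and their squares sum to at most $\tau_P^2/\alpha$.

For the partial sums, let $\|\zeta\|_\infty\le1$ and $v=\sum_{t\le n}(P^t-\mathbb 1\mathbb 1^T/N)\zeta$. Then $v\perp\mathbb 1$ and $\|(I-P)v\|_\infty\le2$. Put

$$n_0=\lceil4\tau_P\rceil,\qquad A=\frac1{n_0}\sum_{t<n_0}P^t,\qquad j=\lceil\log_22N\rceil.$$

By (18), $A$ has norm at most $1/2$ on $\mathbb 1^\perp$, so $\|A^jv\|_\infty\le\|v\|_\infty/2$. Telescoping gives $\|v-A^jv\|_\infty\le2jn_0$. Hence $\|v\|_\infty\le4jn_0$.

Thus (10) holds with $\tau_*\lesssim1/h$. Lemma 2(b) and Theorem 3(b) complete the proof. □

## VI. Examples

Table I evaluates the bounds for uniform cost weights and fixed $\kappa$. The notation $\tilde\Theta$ hides powers of $\log N$. The last two columns follow from Theorem 3(c). To bound the spread, use a coordinate on the line and the grid. On the tree, use the depth, with opposite signs in the two main branches.

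TABLE I
OPTIMAL VALUE OF $1+\Lambda$ IN FOUR CLASSES OF DESIGNS

| Network | All designs | Flat | Reversible | Flat and reversible |
|---|---|---|---|---|
| Line | $\Theta(N)$ | $\tilde\Theta(N)$ | $\Omega(N^2)$ | $\Omega(N^2)$ |
| Square grid | $\Theta(\sqrt N)$ | $\tilde\Theta(\sqrt N)$ | $\Omega(N)$ | $\Omega(N)$ |
| Complete binary tree | $\Theta(\log N)$ | $\tilde\Theta(N)$ | $\Omega(\log^2N)$ | $\Omega(N)$ |

On the line, no choice of weights, step-sizes, or measurement sharing brings ATC or CTA below order $N^2$. Using one symmetric matrix twice per iteration does not help either. The gain comes from using two different matrices.

The binary tree shows the cost of avoiding hierarchy. By Theorem 2, CAC obtains the full cooperation gain of $N$ nodes at step-sizes of order $1/\log N$. Every flat design on this network has a coefficient of order at least $N$.

## VII. Conclusion

With both combination steps active, the general diffusion LMS recursion follows centralized LMS as closely as the diameter permits, up to a factor that depends only on the condition number. With equal step-sizes, the edge expansion takes the place of the diameter, up to degree and logarithmic factors.

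Both constructions assume reliable, synchronous links. The flat construction has large logarithmic exponents, and we have given no efficient procedure to compute it. Robustness to link failures and practical flat designs remain open.

## Appendix
## Proof of Lemma 3

Symbols other than $N,\Delta,h,P,P_1,P_2$ are local to this appendix. We construct a Markov chain with two states per node. It has a core in which probability circulates along one-way paths that form an expander. Outside the core, one layer of states carries flow away from the core and the other carries it back.

### A. Cited Results

A *strong path-of-sets system* of length $\ell$ and width $\omega$ consists of:

- disjoint vertex sets $\mathcal S_1,\dots,\mathcal S_\ell$;
- disjoint subsets $\mathcal A_j,\mathcal B_j\subset\mathcal S_j$, each of size $\omega$;
- for each $j<\ell$, a family of $\omega$ connecting paths from $\mathcal B_j$ to $\mathcal A_{j+1}$.

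All connecting paths are disjoint and have no inner vertex in any $\mathcal S_j$. Moreover, any two sets of equal size, each contained in $\mathcal A_j$ or in $\mathcal B_j$, are joined by that many disjoint paths inside $\mathcal S_j$.

We use three published results.

- **Path-of-sets theorem [19].** There is an absolute constant $c$ such that every graph of treewidth $k$ contains such a system whenever $\omega,\ell>2$ and $k/\log^ck>c\,\omega\ell^{48}$.
- **Cut-matching game [20].** Let $\omega$ be even. In each round, one player bisects $\omega$ points and an opponent returns a perfect matching across the bisection. The first player has a randomized strategy such that, with positive probability, the union of the matchings after $O(\log^2\omega)$ rounds has edge expansion at least an absolute constant $\alpha_0>0$.
- **Six-flow theorem [21].** Every bridgeless graph has an orientation that carries a circulation with values in $\{1,\dots,5\}$.

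The use of the first two results to embed an expander follows [22]. Placing two families of paths in two copies of a graph appears in [23]. The edge-minimality argument in Part C is a version of the deletable-edge lemma of [24].

### B. Cells and Layers

Keep only the edges of a maximum cut. The resulting bipartite graph $G'$ retains at least half of every $\partial X$, since otherwise switching the sides of the nodes in $X$ would enlarge the cut.

A minimal edge cover of $G'$ partitions the nodes into stars with between 2 and $\Delta$ nodes. We call these stars *cells*. Contracting the cells and merging parallel edges gives a connected graph $H$. It has $n$ vertices, degrees at most $d=\Delta^2$, and expansion at least $h_0=h/\Delta^2\le1$.

Give each node a *black* and a *white* state. Join the black state of $k$ to the white state of $l$ whenever $k=l$ or $kl$ is an edge of $G'$. Since $G'$ is bipartite, this state graph consists of two copies of $G'$, called *layers* 1 and 2. They are joined by a *rung* at each node. The copy of a cell in one layer is a *block*. Each block is a star containing states of both colors.

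If $n\lesssim1/h$, Parts C and D are not needed. We treat this *small case* at the end of Part E.

### C. A System That All Cells Can Reach

Let $J=O(\log^22N)$ be a sufficient number of rounds for the cut-matching game.

*Claim:* Outside the small case, $H$ contains a strong system of length $2J+1$ and even width $\omega$, with $n/\omega\lesssim1/h$. There is also a path from every cell to $\mathcal B=\mathcal B_1$, such that each cell lies on at most $L\lesssim1/h$ of these paths.

*Finding the system.* Let $b=\lceil1/h_0\rceil$. We may assume $n\ge b$. By peeling subtrees from a spanning tree, partition $H$ into connected groups with between $b$ and $2db$ cells. Choose a set $T$ containing one cell from each group, so that $|T|\ge n/(2db)$.

For a set $X$ of cells, let $t(X)=\min(|T\cap X|,|T\setminus X|)$. At most $|\partial X|$ groups are split by $X$, so each side contains at least $t(X)-|\partial X|$ whole groups. Expansion gives $|\partial X|\ge t(X)-|\partial X|$, that is,

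$$|\partial X|\ge r(X):=\lceil t(X)/2\rceil.\tag{19}$$

Let $H'$ be an edge-minimal spanning subgraph satisfying (19) for all $X$, and denote its boundaries by $\partial'$.

If $H'$ has treewidth $k$, some set of at most $k+1$ vertices separates it into components that each contain at most half of $T$. If $k+1\le|T|/4$, a union of these components contains between a quarter and three quarters of $T$, and (19) gives $d(k+1)\ge|T|/8$. In either case, $k+1\ge|T|/(8d)$.

By [19], either $|T|\lesssim1$, which is the small case, or $H'$ contains the required system with $\omega\gtrsim|T|$. The linking property gives

$$|\partial'X|\ge\min(|\mathcal B\cap X|,|\mathcal B\setminus X|),\tag{20}$$

even when only edges inside $\mathcal S_1$ are counted.

*The system does not lie behind a small cut.* Let $\varphi(Y)=|\partial'Y|+|Y\cap T|$. Call $Y$ *bad* if $|Y\cap\mathcal B|\ge\omega/2$ and $\varphi(Y)<\omega/4$. We show that there are no bad sets.

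Suppose that $Y$ is an inclusion-minimal bad set. By (20), it contains more than $3\omega/4$ members of $\mathcal B$. Each of them has an edge in $H'$, so $Y$ contains both ends of some edge. By minimality of $H'$, this edge belongs to $\partial'X$ for some $X$ with $|\partial'X|=r(X)$. Submodularity of cuts gives

$$|\partial'(X\cap Y)|\le|\partial'Y|+r(X)-r(X\cup Y)\le|\partial'Y|+|T\cap(Y\setminus X)|.$$

Thus $\varphi(X\cap Y)\le\varphi(Y)$. Applying the same argument to the complement of $X$ gives $\varphi(Y\setminus X)\le\varphi(Y)$. Both sets are proper subsets of $Y$. One of them contains more than $3\omega/8$ members of $\mathcal B$, and by (20) it is bad. This is a contradiction.

*Routing.* Let $X$ be disjoint from $\mathcal B$, and let $Y$ be its complement. If $|X|\le n/2$, then $|\partial X|\ge h_0|X|$. Otherwise, counting whole groups in $Y$ gives $|\partial Y|\ge|Y\cap T|/2$. Hence $3|\partial Y|\ge\varphi(Y)\ge\omega/4$.

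In both cases $|X|\le L_0|\partial X|$, where $L_0=\lceil\max(1/h_0,12n/\omega)\rceil$. The integral max-flow min-cut theorem gives the required paths, with $L=dL_0+1$. This proves the claim.

### D. The Core

*Lines.* Link the connecting paths through the sets $\mathcal S_2,\dots,\mathcal S_{2J}$. This gives $\omega$ disjoint *red lines* from $\mathcal B$ to $\mathcal A_{2J+1}$.

Play the cut-matching game on the red lines, and denote the bisection in round $j$ by $(X_{2j-1},X_{2j})$. At the same time, build $\omega/2$ disjoint *blue lines*. From $\mathcal B_j$ to $\mathcal A_{j+1}$, the blue lines follow the red lines in $X_j$. Inside the sets $\mathcal S_j$, they are joined by the linking property. The linkage inside $\mathcal S_{2j}$ supplies the matching for round $j$. Fix a successful outcome of the game.

The first cell of a line is its *port*. We remove it from the line, so that lines avoid $\mathcal S_1$.

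*Skeleton.* The cells of $\mathcal A_{j+1}$ on the red lines in $X_j$, for $1\le j\le2J$, are the *junctions*. Each junction lies on one line of each color. A red line has $J$ junctions and a blue line has $2J$. A *segment* is the part of a line between consecutive junctions. Junctions and segments form a multigraph $\mathcal K$ with $\omega J$ vertices and degrees at most 4.

Let $X$ contain at most half of the junctions and have $e$ boundary edges. At most $e$ red lines are split by $X$. The set of red lines with all their junctions in $X$ therefore has size between $|X|/J-e$ and $\omega/2$. Each matching edge leaving this set is a boundary edge or ends on a split line. Hence

$$\alpha_0(|X|/J-e)\le(J+1)e.$$

So $\mathcal K$ has expansion at least some $\alpha\le1$ with $\alpha\gtrsim1$.

*Tokens.* Let $C=\lceil L+300n/(\alpha\omega)\rceil\lesssim1/h$. Release one token from every cell, one at a time, along the paths of Part C. A token stops at the first cell of its path that lies on a red line holding fewer than $C$ tokens. If there is no such cell, it stops in $\mathcal B$. Repeat this process separately for the blue lines.

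A line that ends with $C$ tokens is *full*. A line that is not full has stopped every token that touched it. In particular, it has fewer than $C$ cells. At most $n/C$ lines of each color are full, so the set $Z_0$ of junctions on full lines satisfies

$$|Z_0|\le3Jn/C\le\alpha\omega J/100.$$

*Pruning.* Delete $Z_0$ from $\mathcal K$. Then repeatedly delete any set $X$ of at most half the remaining vertices that has fewer than $\alpha|X|/4$ edges to the other remaining vertices.

Let $Z_1$ be the union of these later deletions. Its boundary in $\mathcal K$ has size at most $4|Z_0|+\alpha|Z_1|/4$. If $|Z_1|\le\omega J/4$ before a deletion, then $|Z_1|\le5\omega J/8$ after it, and its boundary has size at least $\alpha|Z_1|/2$. Hence $|Z_1|\le16|Z_0|/\alpha\le0.16\,\omega J$ throughout. The final graph has at least $0.83\,\omega J$ vertices and expansion at least $\alpha/4$.

Orient each bridge of this graph toward its larger side. Let $\mathcal K'$ be a bridgeless component that is a sink of this orientation. Each piece hanging from $\mathcal K'$ has at most $4/\alpha$ vertices, so $|\mathcal K'|\ge\alpha\omega J/25$. Adding these pieces to the two sides of a cut of $\mathcal K'$ does not change its boundary. Thus $\mathcal K'$ also has expansion at least $\alpha/4$.

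Call a line *live* if it contains a junction of $\mathcal K'$. Live lines are not full, and there are at least $\alpha\omega/50$ of each color.

At each junction of $\mathcal K'$, merge the two blocks into one block. The *core* consists of:

- these junction blocks;
- the layer-1 blocks inside the red segments of $\mathcal K'$;
- the layer-2 blocks inside the blue segments of $\mathcal K'$.

Let $\mathcal I$ and $\mathcal O$ be the sets of non-core blocks in layers 1 and 2, respectively. From now on, junctions and segments are those of $\mathcal K'$.

### E. A Circulation on the Blocks

Place the routes of the red tokens in layer 1 and extend them as follows.

1. A token on a live line moves along that line to the nearest core block.
2. A token on any other line moves along that line to its port.
3. The mass now in $\mathcal B$ is redistributed inside $\mathcal S_1$, evenly over the ports of the live red lines. It then follows those lines to their first core blocks.

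In step 3, each member of $\mathcal B$ supplies at most $L+C\le2C$ and receives at most $C$. By (20) and max-flow min-cut, the redistribution needs at most $2C$ units per edge.

In the resulting flow, every cell emits one unit, every edge carries $O(C)$, and the core blocks of each line receive at most $2C$ in total. This flow never leaves a core block, because core blocks lie on lines that are not full.

Construct the corresponding blue flow in layer 2, and reverse it. Add a unit flow from layer 2 to layer 1 at each cell that is not a junction. Multiply the sum of these three flows by $\theta=\varepsilon/C$, where $\varepsilon\le\alpha/100$ will be fixed in Part F. The result is balanced outside the core. The total imbalance is at most $2\varepsilon$ inside each segment and at each junction.

Now add a circulation with values in $\{1,\dots,5\}$ along the segments, using [21]. Move the imbalance of each segment to one of its ends, which changes its flow by at most $2\varepsilon$. Each junction then has imbalance at most $10\varepsilon$. By expansion and max-flow min-cut, these imbalances can be cancelled with changes of at most $40\varepsilon/\alpha$ per segment. The total change is less than $1/2$.

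We have obtained a circulation on the blocks with the following properties.

- **(C1)** Each block has throughput $O(d)$, uniformly in $\varepsilon$.
- **(C2)** Each block of $\mathcal O$ sends $\theta$ to layer 1. Each block of $\mathcal I$ receives $\theta$ from layer 2, and sends flow only to $\mathcal I$ or to the core.
- **(C3)** Each segment has fewer than $C$ blocks and carries a one-way flow of at least $1/2$ on every edge. All other flow out of its interior blocks leaves the segment and totals at most $2\varepsilon$.

In the small case, take $C=n$ and $\alpha=1$. Let the core be a single junction, and route both sets of tokens to it along a spanning tree of $H$. Properties (C1)–(C3) hold again.

### F. The Matrices

Place each flow between blocks on one corresponding edge of the state graph. Restore balance inside each block along a spanning tree of that block. By (C1), we can scale the flow by a factor $\xi\gtrsim1$, independent of $\varepsilon$, so that every state has throughput at most $1/2$.

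At each black state, add equal two-way flows on its edges inside its block until its throughput is exactly 1. Every edge inside a block now carries at least $1/(2\Delta)$ in each direction. The throughput $m(x)$ equals 1 at black states, and lies in $[1/(2\Delta),\Delta]$ at white states.

Let $Q(x,y)$ be the flow from $x$ to $y$ divided by $m(x)$. The measure $m$ is stationary for $Q$ and has total mass $2N$. Let $P_1^T$ and $P_2^T$ be the black-to-white and white-to-black parts of $Q$. Then $P=P_1^TP_2^T$ is doubly stochastic, and $P_{k,k}\ge1/(4\Delta^2)$.

Blocks have diameter at most 3, and transitions inside a block have probability at least $1/(2\Delta^2)$. Hence there is a number $\chi\lesssim1$, independent of $\varepsilon$, with the following property. Suppose an edge leaving a block has value $f$ in the circulation of Part E. From any state of that block:

- the chain exits by this edge within four steps with probability at least $f/\chi$;
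- the chain takes this edge in a single step with probability at most $\chi f$.

The same holds for the time-reversed chain and the entering edges. Fix $\varepsilon=\min\{\alpha/100,\,1/(32\chi^2)\}$, so that $1/\theta\lesssim1/h$.

### G. Hitting the Junctions

Let $Z$ be the set of states in junction blocks, and let $X_t$ denote the chain. By (C2), the chain leaves $\mathcal O$ in expected time at most $4\chi/\theta$.

Also by (C2), the reversed chain leaves $\mathcal I$ within any four steps with probability at least $\theta/\chi$. Stationarity therefore gives

$$m(x)\Pr\nolimits_x(X_0,\dots,X_t\in\mathcal I)\le2N(1-\theta/\chi)^{\lfloor t/4\rfloor}.\tag{21}$$

So the forward chain leaves $\mathcal I$ in expected time $\lesssim1/h$, and it then enters the core.

Inside a segment, the chain visits each block at most once before leaving the segment. By (C3), it stays in each block for expected time at most $8\chi$. It therefore leaves the segment in expected time at most $8\chi C$. It fails to reach the junction at the head of the segment with probability at most $16\chi^2\varepsilon\le1/2$.

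Let $\sigma$ and $\sigma^+$ be the first times $t\ge0$ and $t\ge1$ at which $X_t\in Z$. The three estimates above give $\max_x\mathrm E_x\sigma^+\lesssim1/h$. By the Markov property, $\sigma^+$ has a geometric tail on this scale. Reversing paths as in (21) transfers the bound to the reversed chain, at the cost of a logarithmic factor. Let $\tau_0\lesssim1/h$ bound $\mathrm E_x\sigma^+$ for both chains and all $x$.

### H. Proof of (18)

Let $Q_Z$ be the chain observed only in $Z$. The restriction of $m$ to $Z$ is stationary for it. Its flow is at least $1/(2\Delta)$ on each edge inside a junction block. By Part G, its flow from the tail block to the head block of each segment is at least $\xi/4$.

Junction blocks have at most $2\Delta$ states and diameter at most 3. Cheeger's inequality for $\mathcal K'$ therefore gives some $\gamma\lesssim1$ such that, for every function $u$,

$$\|u-\bar u\|_Z^2\le\gamma\,\langle u-\bar u,(I-Q_Z)u\rangle_Z.$$

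Here the inner product is weighted by $m$, and $\bar u$ is the weighted mean of $u$ on $Z$. Consequently,

$$\|u-\bar u\|_Z\le\gamma\|(I-Q_Z)u\|_Z.\tag{22}$$

Let $u$ be a function on all states, and put $g=(I-Q)u$. For $z\in Z$,

$$(I-Q_Z)u(z)=\mathrm E_z\sum_{t<\sigma^+}g(X_t).$$

The cycle formula for stationary measures states that $\sum_{z\in Z}m(z)\mathrm E_z\sum_{t<\sigma^+}g(X_t)^2=\|g\|_m^2$. Together with the Cauchy–Schwarz inequality, it gives

$$\|(I-Q_Z)u\|_Z\le\sqrt{\tau_0}\,\|g\|_m.\tag{23}$$

For an arbitrary state $x$,

$$u(x)-\bar u=\mathrm E_x[u(X_\sigma)-\bar u]+\mathrm E_x\sum_{t<\sigma}g(X_t).\tag{24}$$

By time reversal, $\sum_xm(x)\Pr_x(X_\sigma=z)$ equals $m(z)$ times the expected return time to $Z$ of the reversed chain from $z$. It is therefore at most $\tau_0m(z)$. By Jensen's inequality, the first term in (24) has $L^2(m)$ norm at most $\sqrt{\tau_0}\|u-\bar u\|_Z$.

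The second term applies a non-negative operator to $g$. This operator and its adjoint in $L^2(m)$ both have row sums at most $\tau_0$, so its norm is at most $\tau_0$. Combining (22)–(24) gives

$$\|u-\bar u\|_m\le\tau_0(1+\gamma)\|g\|_m.$$

Finally, given $v\perp\mathbb 1$, set $u=v$ on the black states and $u=P_2^Tv$ on the white states. Then $g=(I-P)v$ on the black states and $g=0$ on the white states. Hence

$$\|v\|\le\|v-\bar u\mathbb 1\|\le\tau_0(1+\gamma)\|(I-P)v\|,$$

which is (18). □
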